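\documentclass{birkjour}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newtheorem*{claim}{Claim}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sK}{\mathsf K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
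\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The complexity of Fredholm determinants]
{The complexity of Fredholm determinants and eigenvalues for Gevrey kernels on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of computing Fredholm determinants and eigenvalues of integral operators on the real line when the coupling constant and the frequency are large. The matrix-valued kernels are sums of terms $e^{i(\theta(x)-\theta(y))}\sF(x,y)$ with given Gevrey phases and exponentially decaying amplitudes. The amplitudes are Gevrey off the diagonal and may have a square-integrable power singularity on it. We prove that $\det_2(\cI+z\cK)$ can be computed with relative error $\epsilon$ in a number of bit operations that is polynomial in the matrix size and in the logarithms of $|z|$, the frequency, $1/\epsilon$ and $\|(\cI+z\cK)^{-1}\|$. With no assumption on conditioning, we also compute the reciprocal of this norm, the $N$-th singular value and, in the self-adjoint case, the $N$-th eigenvalue, with absolute error $\epsilon$ and at a cost that is polylogarithmic in $N$ as well. Finally, we consider operators $\mathbf D\partial_x^2+\mathbf N+\sech^2(x)\mathbf M(\tanh x)$ with diagonal $\mathbf D$, $\mathbf N$ and with coefficients written in binary. Using Birman-Schwinger determinants, we show that it is NP-complete to distinguish those with an unstable eigenvalue from those satisfying a given resolvent bound in the right half-plane.
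\end{abstract}

\maketitle

\section{Introduction}

The determinant that Fredholm~\cite{Fred} attached to the equation $(\cI+z\cK)\phi=\psi$ is an entire function of $z$ whose zeros give the nonzero spectrum of $\cK$. Bornemann~\cite{Bornemann} turned it into a practical numerical tool. He replaced the operator by the matrix of a quadrature rule and showed that the error is governed by the smoothness of the kernel. Karambal~\cite{Karambal} studied the approximation of modified determinants, and Zhao and Barnett~\cite{ZB} used numerical determinants to compute the eigenfrequencies of planar domains.

Gallo, Zweck and Latushkin~\cite{GZL} carried Bornemann's analysis over to exponentially decaying matrix-valued kernels on the real line. Their aim, pursued further in~\cite{GZL2}, was to decide the stability of pulse solutions of nonlinear wave equations. By a theorem of Gesztesy, Latushkin and Makarov~\cite{GLM}, the eigenvalues of the linearization about a pulse are the zeros of the 2-modified determinant of a Birman-Schwinger operator. The kernel of this operator has a kink on the diagonal, and the error bounds of~\cite{GZL} contain constants that grow like $\exp(c|z|^2)$.

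Some growth in cost is unavoidable for any quadrature rule. A matrix of order $M$ has only $M$ eigenvalues, while the determinant of a typical Birman-Schwinger operator has about $R^{1/2}$ zeros in $|z|<R$ (see Remark~\ref{rem:quad}). For the same reason, a direct discretization cannot reach the $N$-th eigenvalue with fewer than $N$ unknowns. However, it takes only $\log N$ bits to ask for that eigenvalue. In this paper we show that the cost of answering is polynomial in the length of the question.

For differential equations there are solvers whose cost is insensitive to the frequency. Heitman, Bremer and Rokhlin~\cite{HBR} proved that second order equations without turning points have slowly varying phase functions. Building on an idea of Levin~\cite{Levin}, Aubry and Bremer~\cite{AB} and Hu and Bremer~\cite{HB} developed such solvers for scalar equations and for systems of modest dimension. They assume that the eigenvalues of the coefficient matrix are distinct, and they support the running times by experiments. A general integral operator is not associated with any differential equation, and we know of no published method for its determinant or eigenvalues whose cost is polylogarithmic in $|z|$ or $N$.

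We consider kernels that are sums of terms $e^{i(\theta(x)-\theta(y))}\sF(x,y)$, where the phases and amplitudes are Gevrey functions that can be evaluated separately. The amplitudes decay exponentially and may have a kink, a jump or a square-integrable power singularity on the diagonal. A single integer $B$ measures the problem (Hypothesis~\ref{hyp}). The matrix size, the number of terms, the Gevrey constants and the decay length are at most $B$, whereas the amplitudes and frequencies may be as large as $2^B$. In particular, the coupling constant $z$ can be absorbed into $\cK$.

Our first main result, Theorem~\ref{thm:det}, states that if $\|(\cI+\cK)^{-1}\|\le 2^B$, then $\det_2(\cI+\cK)$ can be computed with relative error $2^{-B}$ in time polynomial in $B$. Our second main result, Theorem~\ref{thm:eig}, needs no assumption on the inverse. It computes $\|(\cI+\cK)^{-1}\|^{-1}$, the $N$-th singular value of $\cK$ and, for self-adjoint $\cK$, the $N$-th eigenvalue, with absolute error $2^{-B}$ in time polynomial in $B$ and $\log N$.

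Our third main result, Theorem~\ref{thm:NP}, concerns the stability problem behind~\cite{GZL}. We consider matrix Schr\"odinger-type operators with a damped diagonal constant-coefficient part, a $\sech^2$-localized potential, and coefficients written in binary. We show that it is NP-complete to distinguish those that have an unstable eigenvalue from those that obey a given resolvent bound in the right half-plane. So instability always has a short certificate, even if the unstable mode oscillates exponentially many times. On the other hand, unless $\mathrm P=\mathrm{NP}$, no method decides stability in polynomial time, even for $2\times2$ systems. All three results are statements about complexity. The degrees of our polynomials are large, and we make no claim about practical performance.

In section~\ref{sec:model} we describe the kernels and the model of computation. In section~\ref{sec:semi} we replace the determinant by the Evans function of a linear system. This system has exponentially large coefficients, no control on its turning points, and a dimension that grows with $B$. We therefore need a solver whose cost is polynomial both in the dimension and in the logarithm of the coefficients. In section~\ref{sec:proj} we use a two-point maximum principle to show that such a system can be locally diagonalized with a controlled condition number, and in section~\ref{sec:ode} we compute an approximate diagonalization. The three main results are proved in sections~\ref{sec:det}, \ref{sec:eig} and \ref{sec:stab}. Calligraphic, sans serif and bold capitals stand for operators, kernels and matrices, respectively.

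\section{Admissible Kernels and the Model of Computation}\label{sec:model}

In this section we fix our assumptions and collect some standard facts. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. The 2-modified determinant is the $\|\cdot\|_2$-continuous extension of $e^{-\Tr\cK}\det(\cI+\cK)$ from the finite rank operators~\cite[Chapter 9]{Simon}. It vanishes exactly when $\cI+\cK$ is not invertible, and along a smooth path where it does not vanish,
\begin{equation}\label{eq:dlog}
\frac{d}{ds}\log{\det}_2(\cI+\cK_s)=-\Tr\big[\cK_s(\cI+\cK_s)^{-1}\dot\cK_s\big].
\end{equation}

Our algorithms are deterministic, and time is counted in bit operations. A \emph{rational} number is an element of $\mathbb Q(i)$. A polynomial is given by the list of all its coefficients, and the \emph{size} of an object is its length in bits. Each occurrence of $\poly$ denotes a quantity bounded by a fixed polynomial in the size parameters of the statement being proved. The following tasks take polynomial time:
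\begin{enumerate}
\item exact rational linear algebra, including Gram-Schmidt orthogonalization~\cite{Schrijver};
\item approximating the roots of a rational polynomial to $p$ bits, and deciding whether a real one is positive, or nonnegative, on an interval~\cite{BPR};
\item approximating $\log w$, and $e^w$ for $\re w\le0$, with absolute error $2^{-p}$~\cite{BZ}.
\end{enumerate}

We fix a Gevrey index $\sigma\ge2$, on which our polynomials may depend. Analytic functions are included for every $\sigma$. Let $X$ be $\R$, $[0,\infty)$ or $[0,1]$, and let $B\ge2$ be an integer.

\begin{hypothesis}\label{hyp}
The operator $\cK$ on $L^2(X,\Cx^k)$ has the kernel
\begin{equation}\label{eq:kernel}
\sK(x,y)=\sum_{l=1}^{\ell}e^{i(\theta_l(x)-\theta_l(y))}\,\sF_l\Big(\frac{x+y}2,\,x-y\Big),\qquad k,\ell\le B.
\end{equation}
The functions $\theta_l:\R\to\R$ and $\sF_l:\R\times(\R\setminus\{0\})\to\Cx^{k\times k}$ are smooth, and for all $a,b\ge0$,
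\begin{align}
|\theta_l^{(a)}(x)|&\le 2^{B(1+|x|)}B^a\,a!^\sigma,\nonumber\\
\|\partial_u^a\partial_t^b\sF_l(u,t)\|&\le 2^BB^{a+b}(a!\,b!)^\sigma\min(1,|t|)^{-b-\frac12+\frac1B}\,e^{-(|u|+|t|)/B}.\label{eq:gevrey}
\end{align}
Subroutines evaluate $\theta_l$ and $\sF_l$ at a rational point with error $2^{-p}$, in time polynomial in $B$, $p$ and the size of the point.
\end{hypothesis}

We call such an operator \emph{$B$-admissible}. It satisfies $\|\cK\|_2\le2^{O(B)}$ and is $B'$-admissible for all $B'\ge B$. The class is closed under adjoints, sums and the formation of $2\times2$ block operators, with $B$ replaced by $O(B)$. Multiplication by $z$ adds only $O(\log(2+|z|))$ to the value of $B$ in \eqref{eq:gevrey}.

\begin{rem}\label{rem:examples}
Here are three examples.
\begin{enumerate}
\item The kernel $\sech(x)e^{-\mu|x-y|}\sech(y)$ with $\re\mu\ge0$ is admissible with $B=O(\log(2+|\mu|))$. We use the phases $\mp x\im\mu$ with amplitudes supported in $\pm t>0$, and note that $|\partial_t^be^{-st}|\le b!\,t^{-b}$ for all $s\ge0$ and $t>0$. The Birman-Schwinger kernel of \cite[Section 7]{GZL} is a combination of two such kernels.
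\item The factor $e^{-\mu|x-y|}$ can be replaced by $\log|x-y|$, or by $|x-y|^{-\alpha}$ with a fixed rational $\alpha\in(0,\frac12)$. These kernels are not semi-separable.
\item The sine kernel on $[0,1]$ with frequency $\omega\ge2$ is admissible with $B=O(\log\omega)$. For $t>0$ we write
\[
\frac{\sin\omega t}{t}=\frac{e^{-\omega t}\sin\omega t}{t}+\big(e^{i\omega t}-e^{-i\omega t}\big)\frac{1-e^{-\omega t}}{2it}.
\]
Both fractions on the right are bounded by $\omega$ in $|\arg t|\le\pi/4$. We apply Cauchy's estimates and multiply by a Gevrey cutoff equal to one on $[0,1]^2$.
\end{enumerate}
\end{rem}

We will use the following form of Jackson's theorem several times.

\begin{lem}\label{lem:jackson}
Let $M,R\ge1$ and let $f$ be a function on $[-1,1]$ or $[-1,1]^2$ whose pure partial derivatives of each order $a\ge0$ are bounded by $MR^aa!^\sigma$. Then a rational polynomial that is uniformly within $2^{-p}$ of $f$ can be computed from approximate values of $f$. The time, and the number and precision of the values, are polynomial in $R$, $\log M$ and $p$.
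\end{lem}

\begin{proof}
In one variable, the best approximation of degree $n\ge2a$ has error at most $(\pi/n)^a\|f^{(a)}\|_\infty$ \cite[Chapter 4]{Cheney}. For $n=\lceil2\pi Ra^\sigma\rceil$ this is at most $M2^{-a}$. Chebyshev interpolation, in one variable or two, loses a factor $O(\log^2n)$. We take $a$ polynomially large and round the coefficients.
\end{proof}

\section{Domain Truncation and Semi-Separable Approximation}\label{sec:semi}

In this section we approximate an admissible kernel by a semi-separable kernel of polynomial rank. Sums of exponentials are a familiar way to compress convolution kernels~\cite{BM}. Here the exponents are allowed to be exponentially large.

\begin{prop}\label{prop:semi}
Let $\cK$ be $B$-admissible. In time polynomial in $B$ and $p$ one can compute an interval $I=X\cap[-L,L]$ and a kernel on $I\times I$,
\begin{equation}\label{eq:semi}
\widetilde\sK(x,y)=\begin{cases}\bL_+(x)\,e^{\bS_+(y)-\bS_+(x)}\,\bR_+(y),&x>y,\\ \bL_-(x)\,e^{\bS_-(x)-\bS_-(y)}\,\bR_-(y),&x<y,\end{cases}
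\end{equation}
whose extension by zero satisfies $\|\cK-\widetilde\cK\|_2\le2^{-p}$. All six matrices are rational polynomials. The matrices $\bS_\pm$ are diagonal, have the same order, and satisfy $\re\bS_\pm'\ge0$ on $\R$.
\end{prop}

\begin{proof}
By \eqref{eq:gevrey}, the part of $\sK$ outside $[-L,L]^2$ has $L^2$ norm at most $2^{O(B)}e^{-L/(2B)}$, and the part where $|x-y|\le\tau_0\le1$ has norm at most $2^{O(B)}\tau_0^{1/B}$. We choose powers of two, $L=\poly$ and $\tau_0=2^{-\poly}$, that make both smaller than $2^{-p-2}$. By Lemma~\ref{lem:jackson}, with a further error of $2^{-p-2}$ we may assume that the $\theta_l$ are real rational polynomials on $[-L,L]$.

Let $\chi_0(t)$ be $1$ for $t\le1$, $0$ for $t\ge2$, and $\big(1+\exp(\frac1{2-t}-\frac1{t-1})\big)^{-1}$ in between. The function $\chi(t)=\chi_0(t)-\chi_0(2t)$ is Gevrey of index $2$ and is supported in $[\frac12,2]$. Let $\tau$ run over the powers of two in $[\tau_0,2L]$, of which there are polynomially many. Then $\sum_\tau\chi(t/\tau)$ lies in $[0,1]$ and equals $1$ on $[\tau_0,2L]$. For each $l$, $\tau$ and sign, let
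\[
f(u,w)=\chi(-\log w)\,\sF_l(u,\mp\tau\log w),\qquad |u|\le L,\quad 0\le w\le1 .
\]
This function vanishes unless $e^{-2}\le w\le e^{-1/2}$, where $\log w$ is analytic. Since $\tau/\min(1,\tau/2)\le2L$, the product and chain rules show that, after an affine change of variables, $f$ satisfies the assumption of Lemma~\ref{lem:jackson} with $M=2^{\poly}$ and $R=\poly$. So we can replace $f$ by a polynomial in $(u,w)$ with any uniform error $2^{-\poly}$.

We now substitute $u=(x+y)/2$ and $w=e^{-|x-y|/\tau}$. On $\pm(x-y)>0$ we obtain polynomially many terms of the form
\[
\mathbf C(x)\,\exp\big(i\theta_l(x)-i\theta_l(y)\mp\nu(x-y)/\tau\big)\,y^j,
\]
with integers $\nu,j\ge0$ and a polynomial $k\times k$ matrix $\mathbf C$. Each term contributes the blocks $\mathbf C(x)$ to $\bL_\pm$, $(\nu x/\tau\mp i\theta_l(x))\bI_k$ to $\bS_\pm$, and $y^j\bI_k$ to $\bR_\pm$. We equalize the orders of $\bS_\pm$ by adding zero blocks.
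\end{proof}

After a unitary rescaling we may take $I=[0,1]$. Let $m$ be twice the order of $\bS_\pm$, write vectors in $\Cx^m$ as $\mathbf y=(\mathbf y_+,\mathbf y_-)$, and let $\iota$ be the inclusion of the second half. For a bounded $m\times m$ matrix function $\bA$ with propagator $\bU(x,y)$, we define the Evans function
\[
E(\bA)=\det\big(\iota^*\bU(1,0)\iota\big).
\]
The problem $\mathbf y'-\bA\mathbf y=\mathbf f$, $\mathbf y_+(0)=0$, $\mathbf y_-(1)=0$ is uniquely solvable exactly when $E(\bA)\neq0$. Its Green's kernel is then
\begin{equation}\label{eq:green}
\sG_\bA(x,y)=\bU(x,y)\mathbf 1_{x>y}-\bU(x,0)\iota\big(\iota^*\bU(1,0)\iota\big)^{-1}\iota^*\bU(1,y).
\end{equation}
Duhamel's formula gives $\dot\bU(1,0)=\int_0^1\bU(1,x)\dot\bA_s(x)\bU(x,0)\,dx$ along a path $\bA_s$. Therefore
\begin{equation}\label{eq:dlogE}
\frac d{ds}\log E(\bA_s)=-\int_0^1\Tr\big[\sG_{\bA_s}(x,x^+)\dot\bA_s(x)\big]\,dx .
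\end{equation}

The determinant formula in the next result goes back to Gohberg and Kaashoek, and to Gesztesy and Makarov for $\det_2$; see \cite{GGK,GM}. We include a short proof.

\begin{prop}\label{prop:evans}
For the kernel \eqref{eq:semi} on $[0,1]$, let
\[
\bL=\begin{bmatrix}\bL_+&\bL_-\end{bmatrix},\quad \bR=\begin{bmatrix}\bR_+\\-\bR_-\end{bmatrix},\quad \bA_0=\diag(-\bS_+',\bS_-'),\quad \bA=\bA_0-\bR\bL .
\]
Then
\begin{equation}\label{eq:evans}
{\det}_2(\cI+\widetilde\cK)=E(\bA)\exp\Big(-\int_0^1\Tr(\iota^*\bA\iota)\,dx\Big).
\end{equation}
If this number is not zero, then
\begin{equation}\label{eq:Gbound}
\|\sG_\bA\|_\infty\le1+\|\bL\|_\infty\|\bR\|_\infty\|(\cI+\widetilde\cK)^{-1}\|.
\end{equation}
\end{prop}

\begin{proof}
Let $\sG_z$ be the Green's kernel for $\bA_z=\bA_0-z\bR\bL$, and let $\mathcal G_z$ be its operator. By \eqref{eq:green}, $\|\sG_0\|_\infty\le1$, $\sG_0(x,x^+)=-\iota\iota^*$ and $\widetilde\cK=\bL\mathcal G_0\bR$. The resolvent identity gives
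\begin{equation}\label{eq:resolvent}
\mathcal G_z=\mathcal G_0-z\,\mathcal G_0\bR(\cI+z\widetilde\cK)^{-1}\bL\mathcal G_0 .
\end{equation}
Consider \eqref{eq:evans} for $z\widetilde\cK$ and $\bA_z$. Both sides are entire in $z$ and equal $1$ at $z=0$. For small $z$, by \eqref{eq:dlogE}, the logarithmic derivative of the right side is
\[
\int_0^1\Tr\big[\bL(x)(\sG_z-\sG_0)(x,x)\bR(x)\big]dx=-z\Tr\big[\widetilde\cK(\cI+z\widetilde\cK)^{-1}\widetilde\cK\big].
\]
Here we used \eqref{eq:resolvent} and the fact that the trace of a trace class operator with a continuous kernel is the integral over the diagonal \cite[Theorem 3.5]{GZL}. By \eqref{eq:dlog} the left side has the same logarithmic derivative, which proves \eqref{eq:evans}. The bound \eqref{eq:Gbound} follows from \eqref{eq:resolvent} and the Cauchy-Schwarz inequality.
\end{proof}

\section{Bounded Projections for Linear Systems}\label{sec:proj}

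Let $\bA$ be a polynomial $m\times m$ matrix of degree at most $d$, with $d\ge1$, and let
\[
\nabla\bX=\bX'-\bA\bX+\bX\bA .
\]
The solutions of $\nabla\bX=0$ are the entire functions $\bX(x)=\bU(x,y)\bX(y)\bU(x,y)^{-1}$. To diagonalize the system $\mathbf y'=\bA\mathbf y$ is to find $m$ complementary rank one projections among them. If $\bA$ has norm $\Lambda$, a typical solution may grow exponentially in $\Lambda$. In this section we show that, on suitable domains, the projections can be chosen to grow only like a power of $\Lambda$.

Let $\gamma=\pi/(8m^4)$. Let $\Omega$ be the closed rhombus with opposite vertices $\pm1$ and angle $2\gamma$ at these vertices. Fix a set $S_m$ of $O(m^4)$ rational numbers of modulus one and size $O(\log 2m)$ such that every direction is within the angle $2\gamma$ of one of them.

\begin{thm}\label{thm:proj}
There is a set $Z\subset\Cx$ of at most $3dm^8$ points with the following property. Suppose that $r>0$, that $\dist(x_0,Z)\ge320\,dm^{10}r$, and that $\|\bA\|\le\Lambda$ on $|x-x_0|\le2r$. Then there are $\tau\in S_m$ and solutions $\bP_1,\dots,\bP_m$ of $\nabla\bP=0$ such that the matrices $\bP_i(x_0-r\tau)$ are rank one orthogonal projections with sum $\bI$, and
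\begin{equation}\label{eq:H}
\|\bP_i(x)\|\le\big(10^4m^8(1+r\Lambda)\big)^{m^2}\qquad\text{for }x\in x_0+r\tau\Omega .
\end{equation}
\end{thm}

The proof rests on two lemmas. The first says that the roots of a polynomial vary slowly, in the relative sense, however large its coefficients are.

\begin{lem}\label{lem:roots}
Let $P(x,\xi)$ be a polynomial of degree $n\ge1$ in $\xi$ and at most $D$ in $x$, with $D\geq1$. There is a set of at most $(2n+1)D$ points such that, on any disc $|x-x_0|<R$ that avoids it, the leading coefficient has no zeros, the roots $\lambda_1(x),\dots,\lambda_n(x)$ are holomorphic, and
\[
|\lambda_i(x)-\lambda_i(x_0)|\le\frac{8\pi Dr}R\,|\lambda_i(x_0)|\qquad\text{for }|x-x_0|\le r\le\frac R{4\pi D}.
\]
\end{lem}

\begin{proof}
Let $P_0$ be the product of the distinct irreducible factors of $P$ that involve $\xi$. We remove the zeros of the highest and the lowest nonzero coefficients of $P$, and those of the resultant of $P_0$ and $\partial_\xi P_0$, which has degree at most $(2n-1)D$. On the disc, each root $\lambda$ is then holomorphic, and either vanishes identically or has no zeros.

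Suppose that $\lambda$ is not constant. It is a root of an irreducible factor $P_1$, and no $\xi-c$ divides $P_1$. So $\lambda$ takes each value at most $D$ times. Hence the image of $g=\log\lambda$ contains no disc of radius greater than $\pi D$. By Ahlfors' bound for Landau's constant~\cite{Ahlfors}, the image of a disc with center $x$ and radius $R/2$ contains discs of every radius less than $R|g'(x)|/4$. Therefore $|g'|\le4\pi D/R$ on $|x-x_0|\le R/2$. The result follows since $|e^w-1|\le2|w|$ for $|w|\le1$.
\end{proof}

The second lemma is the two-point maximum principle. Its proof compares a variable operator with a frozen one, as in H\"ormander's theory of operators of constant strength \cite[Chapter 13]{Hormander}. The constant does not depend on the size of the roots or on their separation.

\begin{lem}\label{lem:twopoint}
Let $0<s\le1$, and let $\mu_1,\dots,\mu_n\in\Cx$ satisfy $|\re(e^{i\varphi}\mu_j)|\ge s|\mu_j|$ for $|\varphi|\le\gamma$. Let $\mathcal D=\partial^n+\sum_{j<n}a_j(x)\partial^j$ have holomorphic coefficients near $\Omega$. Suppose that at each $x\in\Omega$ the roots of $\xi^n+\sum_j a_j(x)\xi^j$ can be numbered so that $|\lambda_j(x)-\mu_j|\le s|\mu_j|/(3n)$. Then every solution of $\mathcal Dy=0$ satisfies
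\[
\sup_\Omega|y|\le6\Big(\frac{36n}s\Big)^nJ,\qquad J=\max_{j<n}\,\max_\pm|y^{(j)}(\pm1)|.
\]
\end{lem}

\begin{proof}
In this proof $\|\cdot\|$ is the supremum norm on $\Omega$. Let $\kappa_j=\min(2,1/(s|\mu_j|))$. If $v$ is holomorphic and $v(\pm1)=0$, then
\begin{equation}\label{eq:first}
\|v\|\le\kappa_j\|v'-\mu_jv\|.
\end{equation}
Indeed, $v(x)=\int_{c}^xe^{\mu_j(x-t)}(v'-\mu_jv)(t)\,dt$ along the segment from either vertex $c=\pm1$. We take $c=-1$ if $\re\mu_j\le0$ and $c=1$ otherwise. The segment has length at most $2$, and on it the exponential is bounded by $e^{-s|\mu_j||x-t|}$.

Let $q=(x+1)^nq_++(x-1)^nq_-$, where $q_\pm$ is the Taylor polynomial of degree $n-1$ of $y/(x\pm1)^n$ at $\pm1$. Then $u=y-q$ and its first $n-1$ derivatives vanish at $\pm1$. The moduli of the Taylor coefficients of $q_\pm$ sum to at most $eJ$, so $|q|\le2\cdot9^nJ$ on $|x|\le2$. By Cauchy's estimate, $\|q^{(j)}\|\le2\cdot9^nn!\,J$ for $j\le n$. Consequently
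\begin{equation}\label{eq:Du}
\|\mathcal Du\|=\|\mathcal Dq\|\le2\cdot9^nn!\,J\prod_j(1+2|\mu_j|).
\end{equation}

For $T\subset\{1,\dots,n\}$ let $u_T=\prod_{j\notin T}(\partial-\mu_j)u$. If $T$ is not empty, then $u_T(\pm1)=0$. Repeated use of \eqref{eq:first} gives $\|u_T\|\le\|u_\emptyset\|\prod_{j\in T}\kappa_j$. Expanding the symbol of $\mathcal D$ at a fixed point $x$, we find that
\[
(\mathcal Du)(x)=\sum_Tu_T(x)\prod_{j\in T}\big(\mu_j-\lambda_j(x)\big).
\]
Hence $\|\mathcal Du-u_\emptyset\|\le\big((1+\frac1{3n})^n-1\big)\|u_\emptyset\|\le\frac12\|u_\emptyset\|$, and so $\|u\|\le2\|\mathcal Du\|\prod_j\kappa_j$. The lemma follows from \eqref{eq:Du}, because $\kappa_j(1+2|\mu_j|)\le4/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Let $y$ be a fixed entry of a solution of $\nabla\bX=0$. Differentiating repeatedly gives $y^{(j)}=f_j(x)\bX$, where $f_j(x)$ is a linear functional on $\Cx^{m\times m}$ that is polynomial in $x$ of degree at most $jd$. Let $n\le m^2$ be the first index for which $f_0,\dots,f_n$ are dependent over $\Cx(x)$. By Cramer's rule, $\sum_{j\le n}q_jy^{(j)}=0$, where $q_n\neq0$ and the $q_j$ are polynomials of degree at most $D=dm^4$ that do not depend on $\bX$. We apply Lemma~\ref{lem:roots} to $\sum_jq_j(x)\xi^j$ for each of the $m^2$ entries, and let $Z$ be the union of the exceptional sets.

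At $x_0$ these polynomials have at most $m^4$ nonzero roots $\mu$ in all. The directions $\tau$ with $\re(\tau\mu)=0$ for some such $\mu$ leave a free arc of length at least $\pi/m^4=8\gamma$. So some $\tau\in S_m$ makes an angle of at least $2\gamma$ with all of them. In the variable $(x-x_0)/(r\tau)$, each scalar equation then satisfies the assumptions of Lemma~\ref{lem:twopoint} with $s=1/(4m^4)\le\sin\gamma$. Indeed, with $R=320dm^{10}r$ we have $8\pi Dr/R\le s/(3m^2)$.

Let $x_\pm=x_0\pm r\tau$. By Gronwall's inequality, $\|\bX\|\le e^2\|\bX(x_\pm)\|$ within the distance $r/(1+r\Lambda)$ of $x_\pm$. Therefore $r^j\|\bX^{(j)}(x_\pm)\|\le e^2j!\,(1+r\Lambda)^j\|\bX(x_\pm)\|$. Lemma~\ref{lem:twopoint} now shows that every solution satisfies
\begin{equation}\label{eq:maxprinciple}
\sup_{x_0+r\tau\Omega}\|\bX\|\le\big(10^4m^8(1+r\Lambda)\big)^{m^2}\max_\pm\|\bX(x_\pm)\| .
\end{equation}
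Finally, let $\bU(x_+,x_-)=\sum_is_i\mathbf w_i\mathbf v_i^*$ be a singular value decomposition, and let $\bP_i$ be the solution with $\bP_i(x_-)=\mathbf v_i\mathbf v_i^*$. Then $\bP_i(x_+)=\mathbf w_i\mathbf w_i^*$. So $\bP_i$ has norm one at both vertices, and \eqref{eq:H} follows from \eqref{eq:maxprinciple}.
\end{proof}

\section{Closed-Form Approximation of Linear Systems}\label{sec:ode}

The projections of Theorem~\ref{thm:proj} were defined through the propagator, which is what we wish to compute. However, \eqref{eq:H} implies that they are very close to polynomials of low degree. In the spirit of Levin's method~\cite{Levin}, we therefore search among polynomials for approximate solutions of $\nabla\bX=0$.

\begin{thm}\label{thm:ode}
Let $\bA$ be a rational polynomial $m\times m$ matrix. In time polynomial in $p$ and in the size of $\bA$, one can compute a partition of $[0,1]$ into dyadic intervals and, for each interval, rational polynomial matrices $\bV$ and $\bPsi$ with the following properties. The matrix $\bPsi$ is diagonal, $\bV$ is invertible on the closed interval, and there
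\begin{equation}\label{eq:backward}
\|\widetilde\bA-\bA\|\le2^{-p},\qquad\text{where }\widetilde\bA=(\bV'+\bV\bPsi')\bV^{-1}.
\end{equation}
\end{thm}

\begin{rem}
The system $\mathbf y'=\widetilde\bA\mathbf y$ has the exact fundamental matrix $\bV e^{\bPsi}$. This is the form of solution used in~\cite{HB}. For our purposes it is essential that $m$ is part of the input and that nothing is assumed about the eigenvalues of $\bA$.
\end{rem}

\begin{proof}
Choose $\Lambda=2^\nu$, with an integer $1\le\nu\le\poly$, so that $\|\bA\|\le\Lambda$ on $|x|\le3$. Put
\[
H=(2\cdot10^4m^8\Lambda)^{m^2},\qquad\delta=\frac1{32m^4\nu},\qquad\rho=1+\frac\delta2 .
\]
We call an interval \emph{tiny} if its length is at most $2^{-p}/(4\Lambda^2)$. On a tiny interval with midpoint $c$, \eqref{eq:backward} holds with $\bV=\bI+(x-c)\bA(c)$ and $\bPsi=0$.

Twice below we attempt a construction on a dyadic interval and bisect the interval if the attempt fails, stopping at tiny intervals. There are only polynomially many levels. So the total cost is polynomial, provided that the attempt fails on only polynomially many intervals of each length.

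\smallskip
\emph{Step 1: A change of variable.} Let $I$ be a dyadic interval that is not tiny, with midpoint $x_0$, and let $r=400|I|/\delta^2$. If $r>1$ the attempt fails. Otherwise we try each $\tau\in S_m$. Let
\[
x(\zeta)=x_0-r\tau+r\tau\zeta^\nu,\qquad\widehat\bA(\zeta)=x'(\zeta)\bA(x(\zeta)),
\]
and let $\widehat\nabla$ be the operator $\nabla$ for $\widehat\bA$ in the variable $\zeta$.

Suppose that $\zeta$ is within $\delta$ of $[0,1]$. If $|\zeta|\le\frac12$, then $|x(\zeta)-x(0)|\le1/\Lambda$. Otherwise $|\zeta^\nu|\le\frac32$ and $|\arg\zeta^\nu|\le\pi\delta\nu=\gamma/4$, so that $x(\zeta)\in x_0+r\tau\Omega$. Call $I$ \emph{good} if $r\le1$ and $\dist(x_0,Z)\ge320dm^{10}r$. All but polynomially many intervals of each length are good. If $I$ is good and $\tau$ is given by Theorem~\ref{thm:proj}, then \eqref{eq:H} and Gronwall's inequality give
\begin{equation}\label{eq:Phat}
\|\bP_i(x(\zeta))\|\le H\qquad\text{for }\dist(\zeta,[0,1])\le\delta .
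\end{equation}

\emph{Step 2: An approximate solution with simple spectrum.} Let $\Sigma$ be the closed Bernstein ellipse of $[0,1]$ with parameter $\rho$. For $\bX=\sum_j\bX_jT_j(2\zeta-1)$, where the $T_j$ are the Chebyshev polynomials, let $|\bX|^2=\sum_j\rho^{2j}\|\bX_j\|_2^2$. If $\bX$ has degree at most $n$, the standard estimates \cite[Chapter 8]{Trefethen} give
\begin{equation}\label{eq:norms}
(n+1)^{-1/2}\sup_\Sigma\|\bX\|\le|\bX|\le2\sqrt{m(n+1)}\,\sup_\Sigma\|\bX\| .
\end{equation}
Let $q$ be an integer to be chosen in Step 3. The ellipse with parameter $\rho^2$ lies within $\delta$ of $[0,1]$. So when \eqref{eq:Phat} holds, the $j$-th Chebyshev coefficient of $\bP_i(x(\zeta))$ has norm at most $2H\rho^{-2j}$. We truncate the series and correct its constant term. For a degree $n\le q\cdot\poly$ that can be fixed in advance, this produces polynomials $\widehat\bP_i$ with
\begin{equation}\label{eq:trunc}
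\widehat\bP_i(0)=\bP_i(x_0-r\tau),\qquad\sup_\Sigma\|\widehat\bP_i\|\le2H,\qquad|\widehat\nabla\widehat\bP_i|\le2^{-q}.
\end{equation}

The algorithm works in the real vector space of polynomial matrices $\bX$ of degree at most $n$ for which $\bX(0)$ is Hermitian. On this space,
\[
F(\bX)=\|\bX(0)\|_2^2+H^{-2}|\bX|^2+4^q|\widehat\nabla\bX|^2
\]
is a positive definite quadratic form with rational coefficients. We compute an $F$-orthogonal rational basis $\{\bX_\alpha\}$ with $\frac14\le F(\bX_\alpha)\le1$. We then run the algorithm of Lemma~\ref{lem:gaps} below on the matrices $\bX_\alpha(0)$, with $\Theta=12m^2(n+1)$. If it fails for every $\tau$, the attempt fails. Otherwise we obtain $\bX=\sum_\alpha t_\alpha\bX_\alpha$ such that
\begin{equation}\label{eq:found}
F(\bX)\le1\quad\text{and}\quad|w_i-w_j|\ge g:=(100m^3\Theta^2)^{-m}\quad(i\neq j),
\end{equation}
where $w_1,\dots,w_m$ are the eigenvalues of $\bX(0)$.

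The attempt succeeds on every good interval. Indeed, \eqref{eq:norms} and \eqref{eq:trunc} give $F(\widehat\bP_i)\le18m(n+1)$, and the space has dimension at most $2m^2(n+1)$. So the coordinates of $\widehat\bP_i$ in our basis have $\ell^1$ norm at most $\Theta$, as the lemma requires. From now on we use only \eqref{eq:found}, so the algorithm never needs to know $Z$.

\smallskip
\emph{Step 3: Spectral projections.} We call a quantity \emph{moderate} if it is at most $(2q)^{\poly}$, with a polynomial that does not depend on $q$ or $I$. The quantities $1/g$, $1/r$ and $\sup_\Sigma\|\bX\|$ are moderate, as are their $m$-th powers, and so is $2^q\sup_\Sigma\|\widehat\nabla\bX\|$. Since the adjugate of $w-\bX$ commutes with $\bX$,
\[
\frac d{d\zeta}\det(w-\bX)=-\Tr\big[\adj(w-\bX)\,\widehat\nabla\bX\big].
\]
On the circles $|w-w_i|=g/3$ we have $|\det(w-\bX(0))|\ge(g/3)^m$. If $q$ is a sufficiently large polynomial, then on these circles $\det(w-\bX(\zeta))$ differs from $\det(w-\bX(0))$ by less than $\frac12(g/3)^m$ for all $\zeta\in\Sigma$. By Rouch\'e's theorem each circle encloses exactly one eigenvalue of $\bX(\zeta)$, and by Cramer's rule $(w-\bX)^{-1}$ is moderate on it. The corresponding Riesz projections $\bQ_i$ are holomorphic and moderate, have rank one, and sum to $\bI$. Since $\widehat\nabla$ is a derivation,
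\[
\widehat\nabla\bQ_i=\frac1{2\pi i}\oint(w-\bX)^{-1}(\widehat\nabla\bX)(w-\bX)^{-1}dw .
\]

The ellipse $\Sigma$ contains the disc $|\zeta-1|\le\delta^2/32$. So on the disc $\Delta=\{|x-x_0|\le4|I|\}$, the inverse map $\zeta(x)=(1+(x-x_0)/(r\tau))^{1/\nu}$ takes values inside $\Sigma$, and $|\zeta'|\le2/r$. We now regard the $\bQ_i$ as functions of $x\in\Delta$. Then $2^q\|\nabla\bQ_i\|$ is moderate, and we fix $q=\poly$ so large that
\begin{equation}\label{eq:small}
\Big\|\sum_i(\nabla\bQ_i)\bQ_i\Big\|_2\le2^{-p-1}\quad\text{on }\Delta .
\end{equation}
Moderate quantities are now at most $2^{\poly}$. The eigenvalues of $\bX$ are $g/3$-separated, so $\bQ_i$ and $\bQ_i'$ can be evaluated to polynomially many bits in polynomial time.

\smallskip
\emph{Step 4: Frames and phases.} Let $\mathbf v_i(x)$ be a column of $\bQ_i(x)$ with $\|\mathbf v_i(x_0)\|\ge1/(2m)$, and let $\bV_0=[\mathbf v_1\cdots\mathbf v_m]$. Wherever $f=\det\bV_0$ is not zero, in particular at $x_0$, the rows $\mathbf h_i$ of $\bV_0^{-1}$ satisfy $\bQ_i=\mathbf v_i\mathbf h_i$. Let $\phi_i=\mathbf h_i(\bA\mathbf v_i-\mathbf v_i')$ and $\bPhi=\diag(\phi_i)$. Differentiating $\mathbf v_i=\bQ_i\mathbf v_i$ gives $\mathbf v_i'+\phi_i\mathbf v_i-\bA\mathbf v_i=(\nabla\bQ_i)\mathbf v_i$. Therefore
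\begin{equation}\label{eq:exact}
(\bV_0'+\bV_0\bPhi)\bV_0^{-1}-\bA=\sum_i(\nabla\bQ_i)\bQ_i .
\end{equation}

Since $\|\mathbf h_i\|=\|\bQ_i\|/\|\mathbf v_i\|$, both $1/|f(x_0)|$ and $\sup_\Delta|f|$ are at most $2^{\poly}$. By Jensen's formula, $f$ has polynomially many zeros $z_j$ in $|x-x_0|<3|I|$. Dividing by their Blaschke product and applying Harnack's inequality, we obtain
\[
|f(x)|\ge2^{-\poly}\prod_j\frac{|x-z_j|}{6|I|}\qquad\text{for }|x-x_0|\le2|I| .
\]
Let $I'\subset I$ be a dyadic interval that is not tiny and whose midpoint $c$ is at least $2|I'|$ from every $z_j$. Then $\bV_0^{\pm1}$, $\bV_0'$ and $\bPhi$ are holomorphic and at most $2^{\poly}$ on $|x-c|\le|I'|$. We apply Lemma~\ref{lem:jackson} to $\bV_0'$ and $\bPhi$ and integrate. This gives rational polynomials $\bV$ and $\bPsi$ for which $\bV$, $\bV'$, $\bPsi'$ approximate $\bV_0$, $\bV_0'$, $\bPhi$ on $I'$ with any prescribed error $2^{-\poly}$. By \eqref{eq:small} and \eqref{eq:exact}, we can therefore ensure that on $I'$
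\begin{equation}\label{eq:test}
|\det\bV|^2>0,\qquad\|(\bV'+\bV\bPsi'-\bA\bV)\adj\bV\|_2^2\le4^{-p}|\det\bV|^2 .
\end{equation}

The second bisection starts from $I$. On each subinterval we run this computation for its allotted time and then check the polynomial inequalities \eqref{eq:test} exactly. They imply \eqref{eq:backward}. The attempt can fail only near the $z_j$, and hence on polynomially many intervals of each length.
\end{proof}

It remains to prove the lemma that was used in Step 2.

\begin{lem}\label{lem:gaps}
Let $\bW_\alpha$ be finitely many rational Hermitian $m\times m$ matrices of norm at most one, let $\Theta\ge1$ be an integer, and let $\beta=(100m^3\Theta^2)^{-1}$. There is a polynomial time algorithm that either fails or returns real rational $t_\alpha$, with $\sum|t_\alpha|\le1$, such that the eigenvalues of $\sum t_\alpha\bW_\alpha$ are $\beta^m$-separated. It does not fail if $\bI$ is a sum of rank one orthogonal projections $\bP_i$, each of which is a real combination of the $\bW_\alpha$ with coefficients of $\ell^1$ norm at most $\Theta$.
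\end{lem}

\begin{proof}
A \emph{gap} of a Hermitian matrix is the difference between two consecutive eigenvalues. Its \emph{spread}, the largest eigenvalue minus the smallest, is a seminorm. We start with $\bW=0$ and $j=0$. Suppose that $\bW$ has $j<m-1$ gaps of size at least $g=\beta^j$, and let $t=g/(20m\Theta)$. We show that if the $\bP_i$ exist, then $\bW$ or one of the matrices $\bW+t\bW_\alpha$ has $j+1$ gaps of size at least $2\beta g$. By approximating eigenvalues, the algorithm can then find a candidate with $j+1$ gaps of size at least $\beta g$ and continue. It fails if it finds none.

We cut the spectrum of $\bW$ at the $j$ given gaps. Some group contains at least two eigenvalues. Let $\bQ$ be its spectral projection. If the group contains a gap of size at least $2\beta g$, we are done. Otherwise its spread is less than $2m\beta g$.

Since $\sum_i\Tr(\bQ\bP_i\bQ)\ge2$, one of the rank one matrices $\bQ\bP_i\bQ$ has spread at least $2/m$ on the range of $\bQ$. So some $\bQ\bW_\alpha\bQ$ has spread at least $2/(m\Theta)$ there. Deleting the off-diagonal blocks $\mathbf E$, $\mathbf E^*$ of a Hermitian $2\times2$ block matrix moves each ordered eigenvalue by at most $\|\mathbf E\|^2$ divided by the distance between the spectra of the diagonal blocks~\cite{Mathias}. For $\bW+t\bW_\alpha$ and the splitting given by $\bQ$, this is at most $2t^2/g$. Hence the perturbed group has spread at least
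\[
\frac{2t}{m\Theta}-2m\beta g-\frac{4t^2}g\ge\frac t{m\Theta}=5m\beta g ,
\]
and it contains a gap of size at least $5\beta g$. The $j$ old gaps are still at least $g-2t$.
\end{proof}

\section{Computation of the Fredholm Determinant}\label{sec:det}

We now have the tools for our first main result. Since the determinant can be doubly exponential in $B$, the algorithm returns a logarithm.

\begin{thm}\label{thm:det}
Suppose that $\cK$ satisfies Hypothesis~\ref{hyp} and that $\|(\cI+\cK)^{-1}\|\le2^B$. Then in time polynomial in $B$ one can compute a rational number $w$ such that
\[
\Big|\frac{e^w}{{\det}_2(\cI+\cK)}-1\Big|\le2^{-B}.
\]
\end{thm}

\begin{rem}
The norm of the inverse plays the role of a condition number, since a rank one perturbation of norm $\|(\cI+\cK)^{-1}\|^{-1}$ makes the determinant vanish. By Theorem~\ref{thm:eig} below, it need not be known in advance. For a trace class operator, the regular determinant is obtained by multiplying by $e^{\Tr\cK}$.
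\end{rem}

\begin{rem}\label{rem:quad}
The kernel $\frac12\sech(x)e^{-|x-y|}\sech(y)$ has the eigenvalues $1/(j(j+1))$, $j\ge1$. On the circle $|z|=n^2$ we have $\|(\cI+z\cK)^{-1}\|\le n+1$. So Theorem~\ref{thm:det} gives a fixed number of digits of $\det_2(\cI+z\cK)$ there in time polynomial in $\log n$. The approximations of \cite{Bornemann,GZL} with $M$ nodes have at most $M$ zeros in $z$. By Rouch\'e's theorem, their relative error cannot be less than one on this circle unless $M\ge n-1$, whatever the nodes and weights.
\end{rem}

\begin{proof}
We first apply Proposition~\ref{prop:semi} with $p$ a large multiple of $B$. On the segment from $\cK$ to $\widetilde\cK$ the inverses have norm at most $2^{B+1}$. By \eqref{eq:dlog}, $\log\det_2$ changes by at most $2^{-B-4}$ along it. Let $\bA$ be the rational polynomial matrix of Proposition~\ref{prop:evans}, which has polynomial size. The integral in \eqref{eq:evans} is computed exactly, so it remains to find $E(\bA)$. By \eqref{eq:Gbound}, $\|\sG_\bA\|_\infty\le\Gamma$ for a known $\Gamma=2^{\poly}$.

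Next we apply Theorem~\ref{thm:ode} to obtain $\widetilde\bA$ with $\|\widetilde\bA-\bA\|_\infty\le2^{-B-5}/(m\Gamma)$. By a Neumann series, the Green's kernel exists and is bounded by $2\Gamma$ along the segment from $\bA$ to $\widetilde\bA$. By \eqref{eq:dlogE}, $\log E$ changes by at most $2^{-B-4}$ along it.

Finally, we evaluate $E(\widetilde\bA)$ by multiple shooting, using the Green's kernel to control the shooting matrix as in \cite[Chapter 4]{AMR}. Let $0=x_0<\dots<x_J=1$ be the partition, and let $\bY_j=\bV_je^{\bPsi_j}$ be the fundamental matrix on $[x_{j-1},x_j]$. We add a real constant to each diagonal entry $\psi$ of $\bPsi_j$ so that
\begin{equation}\label{eq:normalize}
\max\big(\re\psi(x_{j-1}),\re\psi(x_j)\big)=0 .
\end{equation}
Let $\bT$ be the matrix of order $mJ$ that maps $(\mathbf c_1,\dots,\mathbf c_J)$ to $(\mathbf r_0,\dots,\mathbf r_J)$, where
\begin{gather*}
\mathbf r_0=(\bY_1(0)\mathbf c_1)_+,\qquad\mathbf r_J=(\bY_J(1)\mathbf c_J)_-,\\
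\mathbf r_j=\bY_{j+1}(x_j)\mathbf c_{j+1}-\bY_j(x_j)\mathbf c_j\qquad(0<j<J).
\end{gather*}
We pass to the unknowns $\mathbf d_j=\bY_j(x_{j-1})\mathbf c_j$ and move $(\mathbf d_1)_-$ to the end of the list. This permutation is even because $m$ is even. The leading block is then unit lower triangular, and its Schur complement is $\iota^*\widetilde\bU(1,0)\iota$, where $\widetilde\bU$ is the propagator of $\widetilde\bA$. Hence
\begin{equation}\label{eq:final}
E(\widetilde\bA)=\det\bT\,\prod_{j=1}^J\frac{\exp(-\Tr\bPsi_j(x_{j-1}))}{\det\bV_j(x_{j-1})}.
\end{equation}

At the two ends of its interval, $\bV_j$ is an invertible rational matrix of polynomial size, so $\|\bV_j^{\pm1}\|\le2^{\poly}$ there. By \eqref{eq:normalize}, the entries of $\bT$ can be computed with any absolute error $2^{-\poly}$.

To bound $\bT^{-1}$, let $\mathbf y=\bY_j\mathbf c_j$ on the $j$-th interval. This is a piecewise solution with jumps and boundary values $\mathbf r_j$. By \eqref{eq:green},
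\[
\mathbf y(x)=\sG_{\widetilde\bA}(x,0)\begin{bmatrix}\mathbf r_0\\0\end{bmatrix}+\sum_{0<j<J}\sG_{\widetilde\bA}(x,x_j)\mathbf r_j-\sG_{\widetilde\bA}(x,1)\begin{bmatrix}0\\\mathbf r_J\end{bmatrix},
\]
and so $\|\mathbf y\|_\infty\le2\Gamma\sum_j\|\mathbf r_j\|$. By \eqref{eq:normalize}, each component of $\mathbf c_j$ has the same modulus as the corresponding component of $\bV_j^{-1}\mathbf y$ at one end of the interval. Therefore $\|\bT^{-1}\|\le2^{\poly}$. Rounding $\bT$ to polynomially many bits thus changes $\log\det\bT$ by at most $2^{-B-4}$. We compute the determinant of the rounded matrix exactly and take logarithms in \eqref{eq:final} and \eqref{eq:evans}.
\end{proof}

\section{Eigenvalues and Resolvent Norms}\label{sec:eig}

For a compact self-adjoint operator $\cT$, let $\kappa_N(\cT)$ be its $N$-th largest positive eigenvalue, counted with multiplicity, or zero if there are fewer than $N$. For a compact operator $\cK$, let
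\[
s(\cK)=\inf_{\|\phi\|=1}\|(\cI+\cK)\phi\| .
\]
Then $s(\cK)=\|(\cI+\cK)^{-1}\|^{-1}$ if the inverse exists, and $s(\cK)=0$ otherwise. In this section we compute these numbers by evaluating determinants off the real axis, where self-adjointness supplies the bound that Theorem~\ref{thm:det} requires.

\begin{thm}\label{thm:eig}
Suppose that $\cK$ satisfies Hypothesis~\ref{hyp}, and let $N\ge1$. The following numbers can be computed with absolute error $2^{-B}$ in time polynomial in $B$ and $\log N$:
\begin{enumerate}
\item[(1)] $\kappa_N(\cK)$, if $\cK$ is self-adjoint;
\item[(2)] the $N$-th singular value of $\cK$;
\item[(3)] $s(\cK)$.
\end{enumerate}
\end{thm}

\begin{rem}
No separation of the eigenvalues is assumed. For a fixed admissible self-adjoint operator with $\kappa_N\ge cN^{-\alpha}$, part (1) gives $p$ significant bits of $\kappa_N$ in time polynomial in $p+\log N$. By part (3), for every $B$-admissible operator we can, in polynomial time, either compute the determinant as in Theorem~\ref{thm:det} or report correctly that $s(\cK)<2^{-B}$.
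\end{rem}

\begin{proof}
We begin with a general statement.

\begin{claim}
Let $\cT$ be self-adjoint and $c$ real, with $\|\cT\|_2,|c|\le M$, where $1\le M\le2^{\poly}$. Suppose that a logarithm of $g(\zeta)=e^{c/\zeta}\det_2(\cI-\cT/\zeta)$ can be computed modulo $2\pi i$, to polynomially many bits and in polynomial time, at rational points of polynomial size in the upper half-plane. Then $\kappa_N(\cT)$ can be computed with error $2^{-B}$ in polynomial time.
\end{claim}

To prove the claim, let $\kappa$ run over the eigenvalues of $\cT$. With principal logarithms,
\[
h(\zeta)=\frac c\zeta+\sum_\kappa\Big[\log\Big(1-\frac\kappa\zeta\Big)+\frac\kappa\zeta\Big]
\]
is a holomorphic logarithm of $g$ in the upper half-plane, and
\begin{equation}\label{eq:hprime}
h'(\zeta)=-\frac c{\zeta^2}+\sum_\kappa\frac{\kappa^2}{\zeta^2(\zeta-\kappa)} .
\end{equation}
Let $\delta=2^{-B-3}$, $\eta=\delta^3/(10M^2)$ and $2\delta\le\lambda\le2M$. We estimate the imaginary part of each term of $h(\lambda+i\eta)$.

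If $|\kappa-\lambda|\ge\delta$, its limit at $\lambda+i0$ is $\pi$ for $\kappa>\lambda$ and $0$ for $\kappa<\lambda$. By \eqref{eq:hprime} it differs from this limit by at most $\eta\kappa^2/\delta^3$. If $|\kappa-\lambda|<\delta$, the logarithm has imaginary part in $(0,\pi)$, and $|\im(\kappa/\zeta)|\le\eta\kappa^2/\delta^3$. The term $c/\zeta$ contributes at most $\eta M/\delta^2$. Consequently
\begin{equation}\label{eq:count}
\#\{\kappa\ge\lambda+\delta\}-\tfrac18\le\tfrac1\pi\im h(\lambda+i\eta)\le\#\{\kappa>\lambda-\delta\}+\tfrac18 .
\end{equation}

The number in the middle may be exponentially large, so we cannot find it by following the argument of $g$. Instead we integrate $h'$. By \eqref{eq:hprime}, $h'$ and $h''$ are at most $2^{\poly}$ on $\im\zeta\ge\eta/2$. For a small step $t=2^{-\poly}$ we have $|h(\zeta+t)-h(\zeta)|<1$, so this difference is determined by its value modulo $2\pi i$. Difference quotients therefore give $h'$ with any error $2^{-\poly}$.

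On each segment $\lambda+i[y,2y]$ with $y\ge\eta$, Cauchy's estimates show that, after rescaling, Lemma~\ref{lem:jackson} applies to $h'$ with $R=1$. Polynomially many such segments join $\lambda+i\eta$ to a point with imaginary part at least $100M$, where $|h|\le\frac1{10}$. So we can compute the middle term of \eqref{eq:count} with error at most $\frac18$. If the result is at least $N-\frac12$, then $\kappa_N>\lambda-\delta$. Otherwise $\kappa_N<\lambda+\delta$. Bisection in $\lambda$ proves the claim.

For (1) we take $\cT=\cK$ and $c=0$. Theorem~\ref{thm:det} applies to $-\cK/\zeta$, with a polynomially larger $B$, because $\|(\cI-\cK/\zeta)^{-1}\|\le|\zeta|/\im\zeta$. For (2) we apply (1) to $\left[\begin{smallmatrix}0&\cK\\\cK^*&0\end{smallmatrix}\right]$.

For (3) we take $\cT=\cI-(\cI+\cK)^*(\cI+\cK)$, so that $s(\cK)^2=1-\kappa_1(\cT)$. The operator
\[
\cK_\zeta=\begin{bmatrix}(\cK+\cK^*)/\zeta&-\cK^*/\zeta\\\cK&0\end{bmatrix}
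\]
is admissible, and
\[
\cI+\cK_\zeta=\begin{bmatrix}\cI&-\cK^*/\zeta\\0&\cI\end{bmatrix}\begin{bmatrix}\cI-\cT/\zeta&0\\0&\cI\end{bmatrix}\begin{bmatrix}\cI&0\\\cK&\cI\end{bmatrix}.
\]
Hence $\|(\cI+\cK_\zeta)^{-1}\|\le2^{\poly}$. The factorization also shows that
\[
{\det}_2(\cI+\cK_\zeta)=e^{\|\cK\|_2^2/\zeta}\,{\det}_2(\cI-\cT/\zeta),
\]
first for finite rank $\cK$ and then by continuity. We apply Theorem~\ref{thm:det} and the claim, with $c=\|\cK\|_2^2$ and with $2B+2$ in place of $B$, and take a square root.
\end{proof}

\section{Stability and Birman-Schwinger Operators}\label{sec:stab}

In this section we turn to the stability problem. We consider operators
\begin{equation}\label{eq:L}
\cL=\mathbf D\partial_x^2+\mathbf N+\sech^2(x)\,\mathbf M(\tanh x)
\end{equation}
on $L^2(\R,\Cx^k)$ with domain $H^2$. Here $\mathbf D=\diag(D_j)$ and $\mathbf N=\diag(N_j)$ are rational, with $D_j\neq0$, $\re D_j\ge0$ and $\re N_j<0$, and $\mathbf M$ is a rational polynomial matrix. In the variables $(\psi,\overline\psi)$, the linearization about the hyperbolic secant pulse studied in \cite[Section 7]{GZL} takes this form once a positive constant is subtracted. That constant is the smallest growth rate that one wishes to detect.

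An instance of the \emph{instability problem} consists of $\mathbf D$, $\mathbf N$, $\mathbf M$ and a positive integer $\Gamma$, all written in binary. It is \emph{unstable} if $\cL$ has an eigenvalue with $\re\lambda\ge0$. It is \emph{stable} if $(\cL-\lambda)^{-1}$ exists and has norm at most $\Gamma$ whenever $\re\lambda\ge0$. The problem is to distinguish these two cases, and nothing is required of other instances.

\begin{thm}\label{thm:NP}
The instability problem is NP-complete, in the following sense.
\begin{enumerate}
\item[(1)] There is a polynomial time test on pairs consisting of an instance and a rational number $\lambda$. Every unstable instance passes it for some $\lambda$ of polynomial size, and no stable instance passes it for any $\lambda$.
\item[(2)] Every problem in NP has a polynomial time reduction that sends yes-instances to unstable instances and no-instances to stable ones, with $k=2$ and constant $\mathbf M$.
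\end{enumerate}
\end{thm}

\begin{rem}
The instability in part (2) comes from the collision of two eigenvalues of opposite Krein signature~\cite{MacKay}. There are exponentially many eigenvalues of each signature, and whether two of them meet is a question of number theory. We do not claim that these operators are linearizations about pulses of a particular nonlinear equation.
\end{rem}

\begin{proof}[Proof of (1)]
Let $\cL_0=\mathbf D\partial_x^2+\mathbf N$, and let $\cW_1$ and $\cW_2$ be multiplication by $\sech x$ and by $\sech(x)\mathbf M(\tanh x)$. For $\re\lambda\ge0$ the Fourier transform gives $\|(\cL_0-\lambda)^{-1}\|\le\max_j|\re N_j|^{-1}$. So the Birman-Schwinger operator $\cK(\lambda)=\cW_1(\cL_0-\lambda)^{-1}\cW_2$ is Lipschitz on this half-plane with constant $2^{\poly}$. Its kernel is
\[
-\sech(x)\,\diag\Big(\frac{e^{-\mu_j|x-y|}}{2D_j\mu_j}\Big)\,\mathbf M(\tanh y)\sech(y),
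\]
where $\mu_j^2=(\lambda-N_j)/D_j$ and $\re\mu_j>0$. As in Remark~\ref{rem:examples}, it is admissible with $B$ polynomial in the sizes of the instance and of $\lambda$. The formula also shows that $\|\cK(\lambda)\|<1$ for $|\lambda|\ge2^{\poly}$.

Let $W\le2^{\poly}$ be an integer bound for $\|\cW_2\|$, and let $s_0=(1+\Gamma W)^{-1}$. The test checks that $\re\lambda\ge0$, computes $s(\cK(\lambda))$ with error at most $s_0/8$ by Theorem~\ref{thm:eig}, and accepts if the result is less than $s_0/2$.

For a stable instance, $(\cI+\cK(\lambda))^{-1}=\cI-\cW_1(\cL-\lambda)^{-1}\cW_2$. Hence $s(\cK(\lambda))\ge s_0$ and the test rejects. Suppose instead that $\cL\psi=\lambda_0\psi$ with $\psi\neq0$ and $\re\lambda_0\ge0$. Then $\cW_1\psi$ is a null vector of $\cI+\cK(\lambda_0)$, and so $|\lambda_0|\le2^{\poly}$. By the Lipschitz bound, there is a rational $\lambda$ of polynomial size with $\re\lambda\ge0$ and $s(\cK(\lambda))\le s_0/4$. The test accepts it.
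\end{proof}

\begin{proof}[Proof of (2)]
Manders and Adleman~\cite{MA} proved that the following problem is NP-complete. Given positive integers $a$, $b$, $c$ in binary, decide whether $\xi^2\equiv a\pmod b$ for some integer $1\le\xi\le c$. We may assume that $a\le b$. The question is then whether
\begin{equation}\label{eq:MA}
\xi^2=a+b\eta\qquad\text{for some integers }1\le\xi\le c,\ \eta\ge0 .
\end{equation}
Let $n=2c$ and $s=C_0bn^4$, where $C_0$ is a large absolute integer constant, and put
\[
\nu=s^8,\qquad\epsilon=s^{-4},\qquad\gamma_0=s^{-7}.
\]
All implied constants below are absolute.

For a positive integer $r$, the operator $\mathcal S_r=-\partial_x^2-r(r+1)\sech^2x$ has the essential spectrum $[0,\infty)$ and the simple eigenvalues $-j^2$, $1\le j\le r$. The eigenfunctions are the Legendre functions $P_r^j(\tanh x)$, which have parity $(-1)^{r-j}$. Let
\begin{gather*}
\cH_1=\mathcal S_n,\qquad\cH_2=-\frac b\nu\,\mathcal S_\nu-b\nu-4a,\\
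\cH=\begin{bmatrix}\cH_1&\epsilon\sech^2x\\-\epsilon\sech^2x&\cH_2\end{bmatrix},\qquad\cL=i\cH-\gamma_0,\qquad\Gamma=2/\gamma_0 .
\end{gather*}
This is an instance of polynomial size with $k=2$ and constant $\mathbf M$. The operator $\cH_2$ has the essential spectrum $(-\infty,-b\nu-4a]$ and the decreasing sequence of eigenvalues
\begin{equation}\label{eq:el}
e_l=-4a-2bl+bl^2/\nu,\qquad0\le l<\nu,
\end{equation}
whose eigenfunctions have parity $(-1)^l$. The operator $\cH$ preserves parity.

\smallskip
\emph{Suppose that \eqref{eq:MA} has no solution.} We first show that, on each parity subspace, the spectra of $\cH_1$ and $\cH_2$ are at least $\frac12$ apart. Since $e_l\le-4-l$, we need only compare the eigenvalues $-j^2$ with those $e_l$ for which $l\le n^2$. Such an $e_l$ is within $\frac12$ of the even integer $-4a-2bl$. On the odd subspace $j$ is odd, so $-j^2$ is a different integer. On the even subspace $j=2\xi$ and $l=2\eta$, and $j^2=4a+2bl$ would give a solution of \eqref{eq:MA}.

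Now let $|\im E|\ge\gamma_0$. Suppose that $\|(\cH-E)(u,v)\|<\gamma_0/2$ for a unit vector $(u,v)$ of fixed parity. Since $\diag(1,-1)\cH$ is symmetric, we have $|\im E|\,\big|\|u\|^2-\|v\|^2\big|<\gamma_0/2$. Hence $\|u\|,\|v\|\ge\frac12$. The two rows of $\cH-E$ then show that $E$ is within $2(\epsilon+\gamma_0)$ of both spectra, which is impossible. The same argument applies to $\cH^*$, in which $\epsilon$ changes sign. Therefore $\|(\cH-E)^{-1}\|\le2/\gamma_0$, and the instance is stable.

\smallskip
\emph{Suppose that \eqref{eq:MA} has a solution.} Let $j=2\xi$, $l=2\eta\le n^2$ and $E_0=-j^2$. The only spectrum of $\cH_1\oplus\cH_2$ within distance one of $E_0$ consists of the eigenvalue $E_0$ of $\cH_1$ and the eigenvalue $e_l=E_0+O(bn^4/\nu)$ of $\cH_2$. Let $\phi$ and $\psi$ be the normalized real eigenfunctions, and let $\omega=\int\phi\psi\sech^2x\,dx$.

\begin{claim}
There is an absolute constant $c_0>0$ such that $|\omega|\ge c_0n^{-1}\nu^{-1/4}$.
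\end{claim}

Let $h_l$ be the normalized Hermite function and let $h(x)=\nu^{1/4}h_l(\nu^{1/2}x)$. Since $-h''+\nu^2x^2h=\nu(2l+1)h$, we have
\[
(\cH_2-E_0)h=b\big(\nu(x^2-\tanh^2x)-\tanh^2x\big)h .
\]
The norm of the right side is at most $b(\nu\|x^4h\|+\|x^2h\|)=O(bn^4/\nu)$. So $\|\psi-h\|=O(bn^4/\nu)$ for a suitable sign of $\psi$. The eigenvalue equation gives $\|\phi\|_{H^2}=O(n^2)$, so $\phi\sech^2x$ has Lipschitz constant $O(n^2)$. Also $\int|yh_l(y)|\,dy=O(l+1)$. Therefore
\[
\omega=\nu^{-1/4}\phi(0)\int h_l(y)\,dy+O(n^4\nu^{-3/4})+O(bn^4/\nu).
\]
Let $\beta_r=4^{-r}\binom{2r}r$, so that $\beta_0=1$ and $\beta_r\ge1/(2\sqrt r)$ for $r\ge1$. The classical norms and values at the origin of the Legendre and Hermite functions \cite[Chapters 14 and 18]{DLMF} give
\[
\phi(0)^2=j\,\beta_{(n+j)/2}\,\beta_{(n-j)/2}\ge\frac1{4n},\qquad\Big(\int h_l\Big)^2=2\pi h_l(0)^2=2\sqrt\pi\,\beta_{l/2}\ge\frac{\sqrt\pi}n .
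\]
For large $C_0$ the main term dominates, which proves the claim.

The coupling in $\cH$ has norm $\epsilon$, and the two eigenvalues are isolated from the rest of the spectrum of the self-adjoint operator $\cH_1\oplus\cH_2$ by a distance of at least $\frac12$. By analytic perturbation theory \cite[Chapter VII]{Kato}, the eigenvalues of $\cH$ near $E_0$ are those of a matrix
\[
E_0\bI+\epsilon\omega\begin{bmatrix}0&1\\-1&0\end{bmatrix}+O(\epsilon^2+bn^4/\nu).
\]
The explicit part is normal, so these eigenvalues are $E_0\pm i\epsilon\omega+O(\gamma_0)$. By the claim, $\epsilon|\omega|\ge c_0s^{-6}/n\ge c_0C_0\gamma_0$. For large $C_0$, one eigenvalue $E$ therefore has $\im E<-\gamma_0$. Then $iE-\gamma_0$ is an eigenvalue of $\cL$ with positive real part, and the instance is unstable.
\end{proof}

\end{document}
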